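# Limits to the accuracy and invariance of nonlinear regression rank scores

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jurečková (2008) defined regression rank scores in the model $Y_i=\theta_0+\tilde g(x_i,\theta^*)+e_i$ and represented their linear statistics, up to $o_p(1)$, by scores of the unobservable errors. We determine how small the remainder can be, and how nearly the scores can be free of $\theta$. We assume a smooth identifiable model of fixed dimension, a converging design, bounded tested regressors, a smooth positive error density with finite Fisher information, and a monotone truncated score function $\varphi$.

Let $\omega_n$ be the $L_2$-modulus of continuity of $\varphi$ at $n^{-1/2}$. No scores, however defined, have a locally uniform remainder of smaller order than $\omega_n$, and the regression rank scores attain this order. At a point where the model is curved, possibly randomized scores with remainder $\delta_n\to0$, whose law is asymptotically constant over parameter distances $t_n\to0$, exist if and only if $\omega_n=O(\delta_n)$ and $t_n=o(\delta_n)$. Under a stronger curvature condition, and for a known error density, the regression rank scores alone yield an asymptotically efficient estimator of the nonlinear nuisance parameters.

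## 1. Introduction

Let the observations follow the model

$$Y_i=g(x_i,\theta)+e_i=\theta_0+\tilde g(x_i,\theta^*)+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the errors are i.i.d. with distribution function $F$ and density $f$. For linear $g$, the regression rank scores of Gutenbrunner and Jurečková [6] do not depend on $\theta$, and the tests of Gutenbrunner et al. [7] rest on this invariance. Nonlinear versions are due to Mukherjee [13] and to Jurečková [9], who built on Jurečková and Procházka [10]. In [9, Corollary 3.3], exact invariance is replaced by the representation

$$n^{-1/2}z'\{\hat b-(I-H_n(\theta))s\}=o_p(1).\tag{1.2}$$

Here $\hat b$ is the vector of integrated scores, $z$ is a centered regressor, and $H_n(\theta)$ projects on the tangent space of the model. The vector $s$ consists either of the $\varphi(F(e_i))$ or of Hájek's rank scores of the errors. We ask how far (1.2) can be improved, allowing any redefinition of the scores.

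Section 3 shows that the best locally uniform remainder in (1.2) has the order $\omega_n$ defined in (2.9), and that $\hat b$ attains it. This order is $n^{-1/2}$ for truncated Wilcoxon scores and $n^{-1/4}$ for median scores. Both orders are familiar from the location model; see Bahadur [1], Kiefer [12] and Jurečková and Sen [11]. For integrated regression rank scores, the rates known to us come from uniform Bahadur representations, as in Portnoy and Koenker [16], and are $n^{-1/4}$ up to logarithms even for linear $g$ and smooth $\varphi$. The nearly root-$n$ rate of Portnoy [15] concerns a Gaussian approximation, not the linear representation.

Section 4 shows that accuracy and invariance compete in a curved model, and finds all the pairs of orders that can be attained together.

Section 5 shows that, under a stronger curvature condition, the scores of [9] asymptotically retain all the information about the nonlinear parameters. Even the signs of the residuals at finitely many levels determine these parameters at the rate $n^{-1/2}$. The nearest precedent that we know is Example 2 of Fraser, Fraser and Staicu [5], where the least squares residual in normal regression on a circle is equivalent to the observation. Unlike such residuals, the scores at a given level are zeros and ones, apart from a bounded number of entries.

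The results on invariance concern the law of the whole score vector. They do not contradict the $\chi^2$ limit of the studentized criteria in [9].

## 2. Regression rank scores and their competitors

Put $v(x,\theta)=\partial g(x,\theta)/\partial\theta$. The following conditions are in force throughout.

**(B.1)** The $x_i$ lie in a compact set $\mathcal X$, and $\Theta=\mathbb R\times\Theta^*$, where $\Theta^*\subset\mathbb R^p$, $p\ge1$, is a compact box with nonempty interior. The function $\tilde g$ and its derivatives in $\theta^*$ up to order three are continuous on $\mathcal X\times\Theta^*$.

**(B.2)** The empirical distribution of the $x_i$ converges weakly to $\mu$. Distinct parameters give distinct functions $g(\cdot,\theta)$ in $L_2(\mu)$, and $Q(\theta)=\int vv'\,d\mu$ is positive definite on $\Theta$.

**(B.3)** The density $f$ is positive and bounded, and has a bounded derivative. With $\ell=-f'/f$, we have $\mathcal I(f)=E\ell(e_1)^2<\infty$.

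Compared with [9], we add a third derivative, a limiting design and finite information. We do not need its symmetry, monotonicity or interpolation conditions.

Let $V_n(t)$ be the matrix with rows $v(x_i,t)'$, and let $H_n(t)$ project on its columns. Uniformly in $t,\bar t\in\Theta$,

$$H_n(t)_{ij}=O(1/n),\qquad H_n(t)_{ij}-H_n(\bar t)_{ij}=O(\|t-\bar t\|/n).\tag{2.1}$$

An *array* is a sequence of nonrandom vectors $z\in\mathbb R^n$. It is *bounded* if $\max_i|z_i|=O(1)$ and *centered* if $\sum z_i=0$. By (2.1), $H_n(t)$ preserves boundedness.

We use a standard consequence of (B.3); cf. [8, Chapter VI]. If $\max|h_i|\to0$ and $\|h\|=O(1)$, then the laws of $e+h$ and $e$ are mutually contiguous, with log-likelihood ratio

$$\textstyle\sum_i h_i\ell(e_i)-\frac12\mathcal I(f)\|h\|^2+o_p(1).\tag{2.2}$$

If $\|h\|\to0$, their total variation distance tends to zero.

The regression quantile $\hat\theta_\alpha$ minimizes $\sum\rho_\alpha(Y_i-g(x_i,t))$ over $t\in\Theta$, where $\rho_\alpha(y)=y(\alpha-I[y<0])$. The regression rank scores form a vector $\hat a(\alpha)\in[0,1]^n$ whose entries are 1 at positive residuals and 0 at negative residuals, and for which $\hat\psi_\alpha=\hat a(\alpha)-(1-\alpha)\mathbf 1$ satisfies

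$$V_n(\hat\theta_\alpha)'\hat\psi_\alpha=0.\tag{2.3}$$

Such a vector exists if $\hat\theta_\alpha$ is interior (El-Attar et al. [4]); otherwise we waive (2.3). Any choices measurable in $(Y,\alpha)$ are allowed. Almost surely, no $t$ makes more than $p+1$ residuals vanish, because a smooth image of $\Theta$ in $\mathbb R^{p+2}$ is a null set.

From now on $\theta$ is an interior point, and the true parameter is an arbitrary sequence $\theta_n\to\theta$ unless specified. We write $V=V_n(\theta_n)$, with rows $v_i'$, and $H=H_n(\theta_n)$, $Q=Q(\theta)$. Let $\iota_0,\dots,\iota_p$ be the coordinate vectors, and put

$$U_i=F(e_i),\quad q_\alpha=F^{-1}(\alpha),\quad f_\alpha=f(q_\alpha),\quad \psi_{\alpha i}=I[U_i>\alpha]-(1-\alpha),\quad \Delta_\alpha=\hat\theta_\alpha-\theta_n-q_\alpha\iota_0 .$$

The first lemma is essentially the first order theory of [9, 10]. We prove it because we need it for a moving parameter.

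**Lemma 2.1.** *For every $\varepsilon\in(0,\frac12)$ and every bounded array $z$, uniformly in $\varepsilon\le\alpha\le1-\varepsilon$,*

$$\sqrt n\,\Delta_\alpha=f_\alpha^{-1}Q^{-1}n^{-1/2}V'\psi_\alpha+o_p(1)=O_p(1),\tag{2.4}$$

$$\|\hat\psi_\alpha-\psi_\alpha\|_1=O_p(\sqrt n),\qquad V'\hat\psi_\alpha=O_p(1),\tag{2.5}$$

$$n^{-1/2}z'\hat\psi_\alpha=n^{-1/2}z'(I-H)\psi_\alpha+o_p(1).\tag{2.6}$$

*Proof.* The fitted intercept is a sample quantile of the $Y_i-\tilde g(x_i,\hat\theta^*_\alpha)$, so it is uniformly bounded in probability. The functions

$$n^{-1}\textstyle\sum_i\{\rho_\alpha(Y_i-g(x_i,t))-\rho_\alpha(e_i)\}$$

are equi-Lipschitz in $(t,\alpha)$ on compact sets. They converge in probability to a continuous function whose only minimizer in $t$ is $\theta+q_\alpha\iota_0$. Hence $\sup_\alpha\|\Delta_\alpha\|=o_p(1)$.

After centering, the processes $n^{-1/2}\sum z_iI[Y_i>g(x_i,t)]$ and $n^{-1/2}\partial_lV_n(t)'\psi_\alpha$ are asymptotically tight and equicontinuous on compact index sets. Indeed, their unnormalized summands are bounded, and the oscillation of a summand over a ball of radius $y$ has second moment $O(y)$. The bracketing numbers are therefore polynomial, and [17, Theorem 2.11.9] applies. Expanding the mean of the first process, we get

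$$n^{-1/2}z'(\hat\psi_\alpha-\psi_\alpha)=-f_\alpha n^{-1/2}z'V\Delta_\alpha+o_p(1+\sqrt n\|\Delta_\alpha\|).\tag{2.7}$$

The vectors $\hat\psi_\alpha$ and $\psi_\alpha$ differ only where $|e_i-q_\alpha|\le C\|\Delta_\alpha\|$. Thus $\|\hat\psi_\alpha-\psi_\alpha\|_1\le Cn\|\Delta_\alpha\|+O_p(\sqrt n)$. By (2.3) and the mean value theorem,

$$\|V'\hat\psi_\alpha\|\le\|\Delta_\alpha\|\{O_p(\sqrt n)+C\|\hat\psi_\alpha-\psi_\alpha\|_1\}.\tag{2.8}$$

Taking the columns of $V$ for $z$ in (2.7) now gives (2.4), and the other assertions follow. $\square$

As in [9], the score function $\varphi$ is nondecreasing, and constant on $(-\infty,\varepsilon]$ and on $[1-\varepsilon,\infty)$. We normalize it by $\int_0^1\varphi=0$ and $\int_0^1\varphi^2=1$, and put $\hat b=\int\hat a(\alpha)\,d\varphi(\alpha)$. Define $\omega_n=\omega(n^{-1/2})$, where

$$\omega(y)^2=\int\{\varphi(u+y)-\varphi(u)\}^2du=\iint(y-|\alpha-\beta|)^+\,d\varphi(\alpha)\,d\varphi(\beta).\tag{2.9}$$

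The first formula shows that $\omega$ is subadditive. The second shows that $\omega(y)^2/y$ is nondecreasing, and that

$$\sup_u\{\varphi(u+y)-\varphi(u)\}\le y^{-1/2}\omega(2y).\tag{2.10}$$

In particular, $cn^{-1/2}\le\omega_n\le Cn^{-1/4}$. The lower order holds for Lipschitz $\varphi$, and the upper one if $\varphi$ has a jump.

For $h\in\mathbb R^n$, let $R_i$ be the rank of $e_i-h_i$ among the entries of $e-h$, and put

$$s_i(h)=\varphi(F(e_i-h_i)),\qquad s_i^*(h)=\varphi(0)+\int\min\{1,(R_i-n\alpha)^+\}\,d\varphi(\alpha).$$

Write $s=s(0)$ and $s^*=s^*(0)$. Up to an additive constant, $s^*$ is the vector of integrated Hájek scores.

**Lemma 2.2.** *There is a constant $C$ such that $E\{s_i^*(h)-s_i(h)\}^2\le C\omega_n^2$ whenever $\sum h_i=0$ and $\max|h_i|\le n^{-1/4}$.*

*Proof.* Put $y=F(e_i-h_i)$. Given $e_i$, the variable $R_i-1$ is a sum of independent indicators with total mean $ny+O(\sqrt n)$. Let $N$ be the least positive integer such that $(R_i-1)/n$ and $R_i/n$ lie within $N/\sqrt n$ of $y$. Hoeffding's inequality gives $P(N=j\mid e_i)\le Ce^{-cj^2}$.

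On $\{N=j\}$, the absolute difference in question is at most $\varphi(y+j/\sqrt n)-\varphi(y-j/\sqrt n)$. For $j\le\varepsilon\sqrt n/2$, this bound vanishes unless $y\in[\varepsilon/2,1-\varepsilon/2]$, where $y$ has a bounded density. Its second moment is then at most $Cj^2\omega_n^2$. Larger $j$ contribute $O(e^{-cn})$. Summing over $j$ completes the proof. $\square$

For an exchangeable vector $X$ and a centered $z$,

$$E(z'X)^2=\|z\|^2(EX_1^2-EX_1X_2)\le2\|z\|^2EX_1^2.\tag{2.11}$$

Hence, for bounded centered $z$,

$$n^{-1/2}z'(s^*-s)=O_p(\omega_n).\tag{2.12}$$

**Definition.** A *score vector* is any sequence of possibly randomized statistics $b=b_n\in\mathbb R^n$. It may depend on $g$, the design, $\varphi$ and $f$. Let $\delta_n$ and $t_n$ be positive sequences tending to zero.

The score vector has *remainder $\delta_n$ at $\theta$* if, for every $\theta_n\to\theta$ and every bounded centered array $z$,

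$$n^{-1/2}z'\{b-(I-H)s\}=O_p(\delta_n).\tag{2.13}$$

It is *invariant at scale $t_n$ at $\theta$* if the total variation distance between its laws under $\theta_n$ and $\bar\theta_n$ tends to zero whenever $\theta_n\to\theta$ and $\|\bar\theta_n-\theta_n\|\le t_n$.

The local uniformity in (2.13) excludes scores that simply guess $\theta$.

## 3. Accuracy of nonlinear rank statistics

We begin with the lower bound.

**Theorem 3.1.** *If a score vector has remainder $\delta_n$ at $\theta$, then $\omega_n=O(\delta_n)$. The same holds if $s$ is replaced by $s^*$ in (2.13).*

By (2.12), it follows that the two versions of the definition are equivalent.

*Proof.* Fix a large $M$. Obtain $\theta_n$ from $\theta+Mn^{-1/2}\iota_1$ by adjusting the intercept so that the differences $h_i=g(x_i,\theta_n)-g(x_i,\theta)$ sum to zero. Then $|h_i|\le CM/\sqrt n$. Since $Q$ is positive definite, $|h_i|\ge cM/\sqrt n$ for at least $cn$ indices. In this proof $c$ and $C$ do not depend on $M$, and $n$ is large.

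We work under $\theta$. By contiguity, we may subtract the relations (2.13) for $\theta$ and for $\theta_n$. For every bounded centered $z$, this gives

$$n^{-1/2}z'Z=O_p(\delta_n),\qquad Z=(I-H_n(\theta))s-(I-H_n(\theta_n))s(h).\tag{3.1}$$

The entries of $X=s-s(h)$ are independent, and $X_i=0$ if $U_i\le\varepsilon/2$. As $f$ is locally bounded away from zero,

$$\operatorname{Var}X_i\ge\tfrac\varepsilon2EX_i^2\ge\tfrac\varepsilon2\,\omega(c|h_i|)^2,\qquad\text{so}\qquad\textstyle\sum_i\operatorname{Var}X_i\ge cMn\omega_n^2 .$$

For fixed $M$ we also have $\max_iEX_i^2=O(\omega_n^2)$ and $\|EX\|=O(1)$, while $\max_i|X_i|=O(n^{1/4}\omega_n)$ by (2.10).

Let $\Pi$ project on the span of the columns of $V_n(\theta)$ and $V_n(\theta_n)$, and put $X^0=X-EX$. Then

$$\|(I-\Pi)X\|^2\ge\|X^0\|^2-\|\Pi X^0\|^2+2(EX)'(I-\Pi)X^0 .$$

The last two terms are $O_p(\omega_n^2)$ and $O_p(\omega_n)$, and the first has variance $O(n^{3/2}\omega_n^4)$. Therefore, with probability tending to one,

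$$\|Z\|\ge\|(I-\Pi)X\|\ge c\sqrt{Mn}\,\omega_n .$$

If $s$ is replaced by $s^*$, then $Z$ changes by a vector of expected norm at most $C\sqrt n\,\omega_n$, by Lemma 2.2. In either case, for large $M$, we have $\|Z\|\ge\sqrt n\,\omega_n$ with probability at least $\frac12$.

For a vector $\sigma$ of independent random signs, the Paley–Zygmund inequality gives $P(|\sigma'Z|\ge\|Z\|/2\mid Z)\ge3/16$. So for each $n$ some nonrandom sign vector satisfies $P(n^{-1/2}|\sigma'Z|\ge\omega_n/2)\ge3/32$. Centering $\sigma$ does not change $\sigma'Z$, and (3.1) yields the assertion. $\square$

For the matching upper bound, we show that the remainders at different levels $\alpha$ are nearly martingale differences.

Fix $M>0$ and a bounded array $d$ with $V'd=0$. For $\|u\|\le M$, put $h_i(u)=g(x_i,\theta_n+u/\sqrt n)-g(x_i,\theta_n)$ and

$$\pi_i(u)=F(q_\alpha+h_i(u))=\alpha+f_\alpha v_i'u/\sqrt n+O(1/n).\tag{3.2}$$

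Choose $r=C_0/\sqrt n$ so that always $|\pi_i(u)-\alpha|<r/2$. Let $u_\alpha$ be the lexicographically first minimizer, over $\|u\|\le M$, of

$$L(u)=\textstyle\sum_i\{\rho_\alpha(e_i-q_\alpha-h_i(u))-\rho_\alpha(e_i-q_\alpha)\}.$$

Write $\pi_i=\pi_i(u_\alpha)$ and

$$D_\alpha=\textstyle\sum_id_i(I[U_i>\pi_i]-I[U_i>\alpha]).$$

Finally, let $\mathcal F_y$ be generated by the events $\{U_i\le x\}$ with $x\le y$ and $i\le n$.

**Lemma 3.1.** *The variable $D_\alpha$ is $\mathcal F_{\alpha+r}$-measurable. For large $n$, uniformly in $\varepsilon\le\alpha\le1-\varepsilon$,*

$$ED_\alpha^2\le C\sqrt n,\qquad E\,|E(D_\alpha\mid\mathcal F_{\alpha-r})|\le C.$$

*Proof.* The $i$-th summand of $L$ equals $-\alpha h_i(u)$ if $U_i\ge\alpha+r/2$, and $(1-\alpha)h_i(u)$ if $U_i\le\alpha-r/2$. This gives the measurability.

*Step 1: a maximal inequality.* For every bounded array $z$,

$$E\sup_{\|u\|\le M}\Big|\sum_iz_i\big(I[U_i>\pi_i(u)]-I[U_i>\alpha]+f_\alpha v_i'u/\sqrt n\big)\Big|^2\le C\sqrt n.\tag{3.3}$$

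It suffices to consider $z_i\ge0$. Enclose $h_i(u)$ between $v_i'u/\sqrt n\pm C/n$, which changes the mean of the sum by $O(1)$. The resulting indicators are those of half-spaces in $(v_i,e_i)$. For such a Vapnik–Červonenkis class, the expected squared supremum of the centered sum is at most a constant times the sum of the second moments of the envelopes [14, Section 7]. Here the envelopes are $|z_i|\,I[|e_i-q_\alpha|\le C/\sqrt n]$, and (3.3) follows. With $z=d$ we obtain the first bound of the lemma.

*Step 2: prediction of $u_\alpha$.* Let $u^\circ$ minimize, over the same ball,

$$L^\circ(u)=-n^{-1/2}u'V'\psi_{\alpha-r}+\tfrac12f_\alpha\,u'(V'V/n)u.$$

It is $\mathcal F_{\alpha-r}$-measurable. Almost everywhere, the gradient of $L^\circ-L$ is the sum of the three vectors

$$n^{-1/2}\sum_iv_i\big(I[U_i>\pi_i(u)]-I[U_i>\alpha]+f_\alpha v_i'u/\sqrt n\big),\qquad n^{-1/2}V'(\psi_\alpha-\psi_{\alpha-r}),$$

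$$n^{-1/2}\sum_i\{v(x_i,\theta_n+u/\sqrt n)-v_i\}\{I[U_i>\pi_i(u)]-(1-\alpha)\}.$$

The suprema of the first two have $L_2$-norm $O(n^{-1/4})$, by (3.3) and by a variance computation. If $\dot v_i$ is the Hessian of $g(x_i,\cdot)$ at $\theta_n$, the third is bounded by

$$Cn^{-1}\big\|\textstyle\sum_i\dot v_i\psi_{\alpha i}\big\|+Cn^{-1}\#\{i:|U_i-\alpha|<r\}+Cn^{-1/2},$$

which has $L_2$-norm $O(n^{-1/2})$. So the Lipschitz constant $\Lambda$ of $L^\circ-L$ satisfies $E\Lambda^2\le Cn^{-1/2}$. By strong convexity,

$$c\|u_\alpha-u^\circ\|^2\le L^\circ(u_\alpha)-L^\circ(u^\circ)\le\Lambda\|u_\alpha-u^\circ\|,$$

and consequently

$$E\|u_\alpha-u^\circ\|^2\le Cn^{-1/2}.\tag{3.4}$$

*Step 3: $\pi_i$ is nondecreasing in $U_i$.* Fix the other errors. Let $u$ and $\bar u$ be the selected minimizers at two values $x<\bar x$ of $e_i-q_\alpha$. Suppose that $h_i(u)>h_i(\bar u)$. Convexity of $\rho_\alpha$ gives

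$$\rho_\alpha(x-h_i(\bar u))+\rho_\alpha(\bar x-h_i(u))\le\rho_\alpha(x-h_i(u))+\rho_\alpha(\bar x-h_i(\bar u)).$$

Hence both points minimize both criteria. The lexicographic rule forces $u=\bar u$, a contradiction.

*Step 4: the conditional mean.* Let $J=\{i:|U_i-\alpha|<r\}$, and let $\mathcal G$ be generated by $\mathcal F_{\alpha-r}$ and $J$. Given $\mathcal G$, the $U_i$ with $i\in J$ are independent and uniform on $(\alpha-r,\alpha+r)$. Only these indices contribute to $D_\alpha$.

For $i\in J$, let $E_i$ denote integration over $U_i$ alone under this law. Put $\eta_i=\operatorname{sign}(U_i-\alpha)$, and let $\pi_i^\pm$ be the values of $\pi_i$ at $U_i=\alpha\pm r/2$. As a function of $U_i$, $\pi_i$ is nondecreasing, and it is constant beyond each of these two points. Therefore

$$\Big|E_i\Big(I[U_i>\pi_i]-I[U_i>\alpha]+\frac{\pi_i-\alpha}{2r}\Big)\Big|\le\frac{\pi_i^+-\pi_i^-}{2r}\le\frac2r\,E_i\{\eta_i(\pi_i-\alpha)\}.\tag{3.5}$$

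Put $\zeta=\sum_{i\in J}\eta_iv_i$ and $\xi=\sum_{i\in J}d_iv_i$. Both have mean zero, the latter because $V'd=0$, and both have second moment $O(\sqrt n)$. Moreover, $E(\zeta\mid\mathcal G)=0$. Summing (3.5) and using (3.2), (3.4) and the Cauchy–Schwarz inequality, we obtain

$$E\Big|E\Big(D_\alpha+\frac1{2r}\sum_{i\in J}d_i(\pi_i-\alpha)\,\Big|\,\mathcal G\Big)\Big|\le C\,|E\,\zeta'(u_\alpha-u^\circ)|+C\le C.$$

In the same way, $(2r)^{-1}\sum_{i\in J}d_i(\pi_i-\alpha)$ differs from $f_\alpha\xi'u^\circ/(2C_0)$ by a variable of bounded $L_1$-norm. Finally, $u^\circ$ is bounded and $\mathcal F_{\alpha-r}$-measurable, and

$$E(\xi\mid\mathcal F_{\alpha-r})=\frac{2r}{1-\alpha+r}\sum_id_iv_i\,I[U_i>\alpha-r]$$

has mean zero and bounded variance. This proves the second bound. $\square$

**Theorem 3.2.** *The regression rank scores $\hat b$ have remainder $\omega_n$ at every interior $\theta$.*

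*Proof.* Let $z$ be bounded and centered, and put $d=(I-H)z$. Almost surely $s=\int\psi_\alpha\,d\varphi$. By (2.5),

$$z'\{\hat b-(I-H)s\}=\int d'(\hat\psi_\alpha-\psi_\alpha)\,d\varphi(\alpha)+O_p(1).\tag{3.6}$$

By (2.4), the event $\sup_\alpha\sqrt n\|\Delta_\alpha\|\le M$ has probability close to one for large $M$ and $n$. On this event, both $\sqrt n\Delta_\alpha$ and $u_\alpha$ minimize $L$.

For fixed $\alpha$, almost surely no two minimizers give opposite nonzero signs to the same residual. Indeed, the minimal sum of losses is Lipschitz in $e_i$, hence differentiable almost everywhere. Its derivative must be $\alpha$ if some minimizer has a positive $i$-th residual, and $\alpha-1$ if some minimizer has a negative one. Since each minimizer has at most $p+1$ zero residuals, Fubini's theorem lets us replace the integrand in (3.6) by $D_\alpha$, with a bounded error.

By Lemma 3.1, a further replacement by $\tilde D_\alpha=D_\alpha-E(D_\alpha\mid\mathcal F_{\alpha-r})$ costs $O_p(1)$. The variables $\tilde D_\alpha$ and $\tilde D_\beta$ are orthogonal if $|\alpha-\beta|>2r$. Thus, by (2.9),

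$$E\Big(\int\tilde D_\alpha\,d\varphi\Big)^2\le C\sqrt n\iint I[|\alpha-\beta|\le2r]\,d\varphi\,d\varphi\le C\sqrt n\,\frac{\omega(3r)^2}{r}\le Cn\omega_n^2 .$$

As $\sqrt n\,\omega_n\ge c$, the theorem follows. $\square$

## 4. Invariance of the scores

Let $\mathcal T(\theta)$ be the span of the components of $v(\cdot,\theta)$. We call the model *curved at $\theta$* if some second derivative $\partial_j\partial_lg(\cdot,\theta)$ has distance $\kappa>0$ from $\mathcal T(\theta)$ in $L_2(\mu)$. This means that the intrinsic curvature of Bates and Watts [3] does not vanish.

**Lemma 4.1.** *Let the model be curved at $\theta$, with indices $j,l$ as above, and let $\theta_n=\theta+\tau_n\iota_l$ with $0<\tau_n\to0$. Suppose that $b$ has remainder $\delta_n=o(\tau_n)$ at $\theta$, or that $b=\hat b$ and $\sqrt n\,\tau_n\to\infty$. Then the total variation distance between the laws of $b$ under $\theta$ and $\theta_n$ tends to one.*

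*Proof.* Let $z(t)$ be the centered $j$-th column of $V_n(t)$. For $t=\theta$ and for $t=\theta_n$, we have $n^{-1/2}z(t)'b=o_p(\tau_n)$ when $t$ is the true parameter. This follows from (2.13) in the first case and from (2.5) in the second.

The array $y=\{z(\theta_n)-z(\theta)\}/\tau_n$ is bounded and centered, and $n^{-1}\|(I-H)y\|^2\to\kappa^2$. By (2.13), or by Theorem 3.2, $n^{-1/2}y'b$ converges in law to $N(0,\kappa^2)$ under $\theta_n$. Hence $n^{-1/2}z(\theta)'b/\tau_n$ tends to zero under $\theta$, and to $N(0,\kappa^2)$ under $\theta_n$. $\square$

This obstruction and Theorem 3.1 turn out to be the only ones.

**Theorem 4.1.** *Let the model be curved at $\theta$. A score vector with remainder $\delta_n$ that is invariant at scale $t_n$, both at $\theta$, exists if and only if*

$$\omega_n=O(\delta_n)\qquad\text{and}\qquad t_n=o(\delta_n).\tag{4.1}$$

*If (4.1) holds, one construction works for all interior $\theta$ and all $f$ satisfying (B.3).*

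The construction uses aligned ranks with a randomly perturbed estimator. The perturbation plays the role of Le Cam's discretization; a related device appears in Barber and Janson [2].

*Proof. Necessity.* The first condition is Theorem 3.1. Suppose that $t_n\ge c\delta_n$ along a subsequence. By the triangle inequality, the distance between the laws of $b$ under $\theta$ and $\theta+Nt_n\iota_l$ tends to zero for each fixed integer $N$. It then also does so for some $N_n\to\infty$ with $N_nt_n\to0$. This contradicts Lemma 4.1, applied with $\tau_n=N_nt_n$ on the subsequence and $\tau_n=\sqrt{\delta_n}$ elsewhere.

*Construction.* Let $\zeta\sim N(0,I_p)$ and $\xi\sim N(0,I_n)$ be independent of each other and of $Y$. Let $\tilde\theta^*$ be the point of $\Theta^*$ nearest to $\hat\theta^*_{1/2}+\zeta/\sqrt n$, and put $\tilde\theta=(0,\tilde\theta^*)$. Compute $\tilde s$ like $s^*$, from the ranks of the $Y_i-\tilde g(x_i,\tilde\theta^*)$. Define

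$$b=(I-H_n(\tilde\theta))\,\tilde s+\delta_n\xi.$$

Put $T_n=\sqrt n(\hat\theta^*_{1/2}-\theta_n^*)$ and $u=T_n+\zeta$. Then $\tilde s=s^*(h)$, where $h_i=\tilde g(x_i,\tilde\theta^*)-\tilde g(x_i,\theta_n^*)$ is a function of $u$.

Let $\phi$ be the $N(0,I_p)$ density. The pair $(e,u)$ has density $\phi(u-T_n)/\phi(u)$ with respect to the law under which $u$ is standard normal and independent of $e$. This density is bounded in probability, so the true law is contiguous to the product law. By dominated convergence, it therefore suffices to prove $O_p$ bounds for each nonrandom $u$. For such $u$ we have $\max|h_i|=O(n^{-1/2})$.

*Remainder.* For bounded centered $z$, put $y=(I-H_n(\tilde\theta))z$ and $d=(I-H)z$. Then

$$z'b-d's=y'\{s^*(h)-s(h)\}+y'\{s(h)-s\}+(y-d)'s+\delta_nz'\xi .$$

The first term is $O_p(\sqrt n\,\omega_n)$, by (2.12) and the contiguity of $e-h$ to $e$. The third is $O_p(1)$ by (2.1), and the fourth is $O_p(\sqrt n\,\delta_n)$.

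The second term has independent summands and variance $O(n\omega_n^2)$. Its mean is

$$-\sum_iy_i\int\{F(q_\alpha+h_i)-\alpha\}\,d\varphi(\alpha)=-y'h\int f_\alpha\,d\varphi+O(1)=O(1),$$

because $h$ is within $O(1/n)$, entrywise, of the column space of $V_n(\tilde\theta)$. This proves (2.13).

*Invariance.* Let $\|\bar\theta_n-\theta_n\|\le t_n$, and let $\bar h$ be the counterpart of $h$ under $\bar\theta_n$. Let $T^\circ(e)$ consist of the last $p$ components of $f_{1/2}^{-1}Q^{-1}n^{-1/2}V_n(\theta)'\psi_{1/2}$. By (2.4), $T_n=T^\circ(e)+o_p(1)$ under both sequences. Up to $o(1)$ in total variation, the pair $(x,u)=(e-h,u)$ thus has density

$$\phi\big(u-T^\circ(x+h)\big)\prod_if(x_i+h_i)$$

under $\theta_n$. Under $\bar\theta_n$, the same holds with $\bar h$ in place of $h$.

For fixed $u$, we have $\max|h_i-\bar h_i|=O(t_n/\sqrt n)$. Hence $\|h-\bar h\|\to0$ and

$$E\|T^\circ(e)-T^\circ(e+\bar h-h)\|=O(t_n).$$

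So the $L_1(dx)$ distance between the two densities tends to zero for each $u$. That distance is bounded, and $u$ is tight under both sequences. The two laws of $(x,u)$ therefore merge in total variation.

Given the same $(x,u)$, the two laws of $b$ are normal with covariance $\delta_n^2I$. Their means differ by $A\tilde s$, where $A$ is a difference of two projections. We have $A\mathbf 1=0$, and $A$ has Frobenius norm $O(t_n)$ by (2.1). If $u$ is fixed and the entries of $x$ are i.i.d., then (2.11) gives $E\|A\tilde s\|^2=O(t_n^2)$. By the two contiguity relations above, $\|A\tilde s\|=O_p(t_n)=o_p(\delta_n)$ under the true law. The laws of $b$ therefore merge as well. $\square$

**Corollary 4.1.** *Let the model be curved at $\theta$.*

*(i) For no $\varphi$ is $\hat b$ invariant at scale $n^{-1/2}$.*

*(ii) If $\varphi$ is Lipschitz, no score vector with the optimal remainder $\omega_n$ is invariant at scale $n^{-1/2}$.*

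*(iii) If $\varphi$ has a jump, some score vector with the optimal remainder is invariant at every scale $o(n^{-1/4})$.*

*Proof.* Part (i) follows from Lemma 4.1 by the argument used for necessity. Parts (ii) and (iii) are cases of Theorem 4.1. $\square$

## 5. Application: Recovery of the nuisance parameter from the scores

Equation (2.3) can be read backwards, as an equation for $\hat\theta_\alpha$ given the scores. It involves only those parameters that move the tangent space. Accordingly, write $\theta^*=(\lambda,\gamma)$, where $\gamma$ ranges over a box $\Gamma\subset\mathbb R^k$, $1\le k\le p$, and $\lambda$ is absent if $k=p$. Let $w(x,\gamma)$ be $v(x,\theta)$ with $\lambda$ frozen at an arbitrary value. We assume:

**(C.1)** The space $\mathcal T(\theta)=\mathcal T(\gamma)$ of functions on $\mathcal X$ depends only on $\gamma$, and distinct values of $\gamma$ give distinct subspaces of $L_2(\mu)$.

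**(C.2)** For each interior $\gamma$, there is $z\in L_2(\mu)$ orthogonal to $\mathcal T(\gamma)$ such that $\int z\,(\partial w/\partial\gamma')\,d\mu$ has rank $k$.

Let $\tilde a(\alpha)$, $0<\alpha<1$, be statistics with $\|\tilde a(\alpha)-\hat a(\alpha)\|_1\le\nu_n$. For the indicators of positive residuals we may take $\nu_n=p+1$. For scores rounded to $m$ decimals we may take $\nu_n=(p+1)10^{-m}$. Write $[\,\cdot\,]_\gamma$ for the last $k$ components of a vector, and $\hat\gamma_\alpha=[\hat\theta_\alpha]_\gamma$.

**Theorem 5.1.** *Under (C.1) and (C.2), there are estimators depending on the observations only through $\tilde a$ that have the following properties at every interior $\theta$.*

*(i) If $\nu_n=O(1)$, then $\bar\gamma-\gamma=O_p(n^{-1/2})$. The estimator $\bar\gamma$ uses $k+1$ levels and does not use $f$.*

*(ii) If $\nu_n\to0$, then $\check\gamma_\alpha=\hat\gamma_\alpha+o_p(n^{-1/2})$ for every $\alpha\in(0,1)$. The estimator $\check\gamma_\alpha$ does not use $f$.*

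*(iii) If $\nu_n\to0$ and $f$ is known, then*

$$\sqrt n(\gamma^\dagger-\gamma)=\mathcal I(f)^{-1}\Big[Q^{-1}n^{-1/2}\sum_iv_i\ell(e_i)\Big]_\gamma+o_p(1).\tag{5.1}$$

*Thus $\gamma^\dagger$ attains the information bound of the complete sample.*

*Proof.* We again work along $\theta_n\to\theta$, and put $\gamma_n=[\theta_n]_\gamma$. Define

$$G_\alpha(t)=n^{-1/2}\sum_iw(x_i,t)\{\tilde a_i(\alpha)-(1-\alpha)\},\qquad t\in\Gamma.$$

By (2.3) and (C.1),

$$G_\alpha(\hat\gamma_\alpha)=O_p(\nu_n/\sqrt n).\tag{5.2}$$

Jointly for finitely many levels, the $G_\alpha$ converge in law in $C^1(\Gamma)$ to centered Gaussian fields $\mathbb G_\alpha$ with

$$E\,\mathbb G_\alpha(t)\mathbb G_\beta(\bar t)'=(\alpha\wedge\beta-\alpha\beta)\int w^\perp(x,t)\,w^\perp(x,\bar t)'\,d\mu(x),$$

where $\perp$ denotes the component orthogonal to $\mathcal T(\gamma)$. Indeed, the finite-dimensional laws of the values and derivatives converge by (2.6). For tightness, split off $n^{-1/2}\sum w(x_i,t)\psi_{\alpha i}$. This field and its derivative are tight by the bracketing argument of Lemma 2.1, and the rest has $C^2$-norm $O_p(1)$ by (2.5).

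We need two almost sure properties of the limit.

First, the derivative $\dot{\mathbb G}_\alpha(\gamma)$ has rank $k$. It is a Gaussian matrix whose support is the linear space of all $B=\int z\,(\partial w/\partial\gamma')\,d\mu$ with $z\perp\mathcal T(\gamma)$. By (C.2), the polynomial $\det B'B$ does not vanish identically on that space, so its zero set is null.

Second, let $\alpha_l=l/(k+2)$ for $l=1,\dots,k+1$. Then the fields $\mathbb G_{\alpha_l}$ have no common zero other than $\gamma$. We use the covering argument of Bulinskaya's lemma. On $K=\{t\in\Gamma:\|t-\gamma\|\ge\eta\}$, the largest $L_2(\mu)$-norm of a component of $w^\perp(\cdot,t)$ is bounded away from zero, by (C.1) and compactness. Hence, uniformly on $K$,

$$P\big(\max_l\|\mathbb G_{\alpha_l}(t)\|\le y\big)\le Cy^{k+1}.$$

Cover $K$ by $O(y^{-k})$ balls of radius $y$ centered in $K$. The probability that there is a common zero in $K$, and that the Lipschitz constants of the fields are at most $N$, is then $O(N^{k+1}y)$. Let $y\to0$, then $N\to\infty$ and $\eta\to0$.

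(i) Let $\bar\gamma$ be a measurable minimizer of $\sum_l\|G_{\alpha_l}(t)\|$. By (5.2) and (2.4), this criterion is $O_p(n^{-1/2})$ at $\gamma_n$, and hence at $\bar\gamma$. The second property makes $\bar\gamma$ consistent. Then

$$\{\dot G_{\alpha_1}(\gamma)+o_p(1)\}(\bar\gamma-\gamma_n)=G_{\alpha_1}(\bar\gamma)-G_{\alpha_1}(\gamma_n)=O_p(n^{-1/2}),$$

and the first property gives the rate.

(ii) Put $\check\gamma_\alpha=\bar\gamma-\dot G_\alpha(\bar\gamma)^+G_\alpha(\bar\gamma)$, where $+$ denotes the Moore–Penrose inverse. By (5.2),

$$G_\alpha(\bar\gamma)=\dot G_\alpha(\bar\gamma)(\bar\gamma-\hat\gamma_\alpha)+o_p(n^{-1/2}),$$

and the first property gives the assertion.

(iii) We use the classical optimal weights for systematic statistics, which go back to Ogawa. Let $\ell_m(e_i)$ be the conditional expectation of $\ell(e_i)$ given $\lceil mU_i\rceil$. It is a centered step function, so $\ell_m(e_i)=\sum_{j=1}^{m-1}c_j\psi_{j/m,i}$ for some constants $c_j$. Since $E\,\ell(e_i)\psi_{\alpha i}=f_\alpha$,

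$$\mathcal I_m:=E\ell_m^2=E\ell\ell_m=\textstyle\sum_jc_jf_{j/m}.$$

Moreover, $\ell_m\to\ell$ in $L_2(F)$, and so $\mathcal I_m\to\mathcal I(f)$.

By (ii) and (2.4), the estimator $\mathcal I_m^{-1}\sum_jc_jf_{j/m}\check\gamma_{j/m}$ satisfies (5.1), centered at $\gamma_n$, with $\ell_m,\mathcal I_m$ in place of $\ell,\mathcal I(f)$. This holds along every convergent parameter sequence, hence uniformly on compact subsets of the interior of $\Theta$. Exhausting the interior by compact sets and letting $m=m_n\to\infty$ slowly enough gives $\gamma^\dagger$. $\square$

**Corollary 5.1.** *Assume (C.1) and (C.2), and let $\theta$ be interior.*

*(i) The score process $\hat a(\cdot)$ is locally asymptotically sufficient in the least favorable submodel for $\gamma$. That is, if $Qu=(0,y')'$ with $y\in\mathbb R^k$, the log-likelihood ratio of $\theta+u/\sqrt n$ to $\theta$ in the complete sample equals*

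$$\mathcal I(f)\{\sqrt n\,y'(\gamma^\dagger-\gamma)-\tfrac12u'Qu\}+o_p(1).$$

*(ii) If two densities satisfy (B.3) and are not translates of each other, the total variation distance between the corresponding laws of $\hat a(\cdot)$ at $\theta$ tends to one.*

*Proof.* Part (i) follows from (2.2) and (5.1).

For (ii), the first component of $\sqrt n(\check\gamma_\alpha-\gamma)$ converges, in finite-dimensional laws, to $\sigma\mathbb B(\alpha)/f_\alpha$. Here $\mathbb B$ is a Brownian bridge, and $\sigma>0$ does not depend on $f$. On $[a,b]\subset(0,1)$, this limit has quadratic variation $\sigma^2\int_a^bf_\alpha^{-2}d\alpha$. Since $1/f_\alpha$ is the derivative of $F^{-1}$, the two densities give different values on some interval. The sum of squared increments over a fine fixed partition therefore separates them, with arbitrarily small limiting error probabilities. $\square$

As an example, take the mixture of exponentials that motivates the pharmacological application in [9]:

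$$g(x,\theta)=\theta_0+\sum_{j=1}^k\lambda_je^{-\gamma_jx}.$$

Let the $\lambda_j$ range over compact intervals not containing zero, and the $\gamma_j$ over disjoint compact intervals in $(0,\infty)$. Suppose that $\mu$ has at least $2k+2$ support points, one more than the number of parameters.

The space $\mathcal T(\gamma)$ is spanned by $1$, the $e^{-\gamma_jx}$ and the $xe^{-\gamma_jx}$. By Rolle's theorem, a nontrivial sum $\sum_lP_l(x)e^{-t_lx}$, with polynomials $P_l$ and distinct $t_l$, has fewer than $\sum_l(1+\deg P_l)$ real zeros. This gives the identifiability and positive definiteness in (B.2). It also shows that neither $e^{-tx}$, for $t\notin\{0,\gamma_1,\dots,\gamma_k\}$, nor $x^2e^{-\gamma_jx}$ lies in $\mathcal T(\gamma)$ as an element of $L_2(\mu)$. The first fact gives (C.1). By the second, we can choose $z\perp\mathcal T(\gamma)$ with $\int z\,x^2e^{-\gamma_jx}d\mu\ne0$ for all $j$, which gives (C.2).

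Thus, for two exponentials observed equally often at six fixed times, the signs of the residuals from the three regression quartiles determine both rates to within $O_p(n^{-1/2})$. For known $f$, the regression rank scores estimate them asymptotically as well as the observations do.

**Remark 5.1.** Sections 3 and 4 determine orders, not constants. We have not decided whether the signs alone, taken at all levels, suffice for (5.1).
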